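\documentclass{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Un}{\mathrm{U}}
\newcommand{\bH}{\mathbf{H}}
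\newcommand{\bB}{\mathbf{B}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Decomposition of Core Problems from Inexact Data]{Finest Decomposition of Total Least Squares Core Problems from Inexact Data, with Backward Error Independent of the Size of the System Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The core problem of a total least squares problem $AX\approx B$ with $d$ right-hand sides may split into independent components, but an arbitrarily small error in the data can hide this structure. Suppose that $[B\mid A]$ is known up to an error $\eps$ in the Frobenius norm. We prove, over $\mathbb{R}$ and over $\mathbb{C}$, that a single nearby problem carries all decompositions that are compatible with the data. For every $0<\eta\le 1/5$ there is a problem of the same size, at distance at most $Cd^{7}\eps/\eta$, that inherits all splittings of the right-hand sides of any problem within distance $\eps$, after a unitary change of the right-hand sides that lies within $\eta$ of the identity. The constant $C$ is absolute. Thus the bound depends neither on the size of $A$ nor on any gap between singular values, and no information about the components is required. For $d\ge2$, no bound below $d^{3/2}\eps/(17\eta)$ is possible. The nearby problem is constructed in exact arithmetic with polynomially many operations, spectral decompositions being counted as operations. We also show that an eigenvalue problem on $d\times d$ matrices determines, within a factor $O(d^2)$, the distance to the problems whose right-hand sides split.
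\end{abstract}

\maketitle

\section{Introduction}

We study the linear approximation problem
\begin{equation}\label{eq:problem}
AX\approx B,\qquad A\in\F^{m\times n},\quad B\in\F^{m\times d},\quad \F\in\{\mathbb{R},\mathbb{C}\},
\end{equation}
in which both matrices are contaminated by errors. The total least squares (TLS) approach looks for the smallest correction of $[B\mid A]$, in the Frobenius norm, that makes \eqref{eq:problem} compatible. Typically the system matrix is large and the number $d$ of right-hand sides is small.

Paige and Strako\v{s}~\cite{PS} showed for $d=1$ that unitary transformations isolate a minimal subproblem, the core problem, which holds all the information needed for the solution. Hn\v{e}tynkov\'a, Ple\v{s}inger and Strako\v{s}~\cite{HPS13} treated $d>1$. In that case the core problem can be a direct sum of smaller components, and this structure bears on its TLS solvability~\cite{HPS16,HPZ}. Yu and Jing~\cite{YJ} described the components by row separation subspaces. Yu, Carpentieri and Jing~\cite{YCJ} then gave a strategy that finds the finest decomposition over $\mathbb{C}$, and identified this decomposition with the simultaneous singular value decomposition of Maehara and Murota~\cite{MMsvd}.

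The strategy of~\cite{YCJ} tests singular values for equality and products of blocks for vanishing. Its authors name a real version with error-controlled decisions as the next step. The matter is central for TLS, whose premise is that the data are inexact. If the error is at most $\eps$, then every problem in the ball of radius $\eps$ around $[B\mid A]$ may be the true one. The center of the ball is in general irreducible, while other problems in the ball may decompose in many mutually incompatible ways. It is therefore not clear that inexact data have a finest decomposition in any sense.

Earlier work on perturbed block structures addresses different questions. The error-controlled algorithm of Maehara and Murota~\cite{MMerr} diagonalizes a matrix that almost commutes with the data and bounds the resulting off-diagonal entries. Cai and Li~\cite{CL} bound the perturbation of a joint block diagonalizer for a prescribed partition, in terms of moduli of uniqueness and nondivisibility that can be arbitrarily small. Christensen~\cite{Chr} and Kitaev~\cite{Kit} prove dimension-free stability theorems for operator algebras, starting from an algebra or from a space that nearly satisfies the axioms of one. Without a spectral gap, the matrices that almost commute with the data do not single out such a space. To our knowledge, no previous result produces one decomposition that refines those of all nearby problems at a cost independent of the size of $A$.

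We obtain such a result. The decompositions of a problem are encoded by its \emph{symmetry algebra} $\cS[B\mid A]\subseteq\F^{d\times d}$, the commutant of the Gram operators of its row blocks (Definition~\ref{def:sym}); a larger algebra means a finer decomposition. Given $\eps>0$ and $0<\eta\le1/5$, Theorem~\ref{thm:main} constructs a problem $[\tilde B\mid\tilde A]$ with
\[
\big\|[\tilde B\mid\tilde A]-[B\mid A]\big\|_F\le Cd^{7}\eps/\eta,
\]
such that \emph{every} $[B'\mid A']$ within distance $\eps$ of $[B\mid A]$ satisfies
\[
\cS[B'R\mid A']\subseteq\cS[\tilde B\mid\tilde A]\qquad\text{for some unitary $R$ with }\|R-I\|_F\le\eta .
\]
Here $C$ is an absolute constant, and nothing is assumed about $A$ and $B$.

The paper makes four contributions: (i) a formula, accurate up to a factor depending only on $d$, for the distance to the problems with a prescribed decomposition of the right-hand sides; (ii) the existence of a finest decomposition for inexact data, in the sense above, over both fields; (iii) a strategy that constructs it with polynomially many operations; and (iv) a lower bound showing that the dependence on $\eps$ and $\eta$ is optimal and that a power of $d$ is unavoidable. As in~\cite{YCJ}, the arithmetic is exact. We control errors in the data and do not analyze rounding errors. We do not claim that the exponent $7$ is optimal.

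\subsection{Main ideas and roadmap}
The proof has three parts.

\emph{Elimination of the system matrix.} A symmetry acts on the right-hand sides and on the equations at the same time. We minimize its defect over the second action, which is allowed to be an arbitrary matrix. The result is a quadratic form on $\F^{d\times d}$, and it equals $\sum_i\|Y_iZ-ZY_i\|_F^2$ for suitable $d\times d$ matrices $Y_i$ (Proposition~\ref{prop:energy}). These matrices replace the Gram operators, which depend discontinuously on $A$.

\emph{Return to the original size.} An algebra on which this form is small consists of exact symmetries of a nearby problem of the same size (Theorem~\ref{thm:realize}). The key step rounds an almost commuting matrix to an almost commuting projector with no loss in the dimension (Lemma~\ref{le:round}). It uses the fact that $A$ enters only through one Hermitian matrix.

\emph{Creation of a gap.} It remains to find one algebra that is close to all approximate symmetries of the $Y_i$. Splitting repeatedly with a tolerance could multiply the error at every stage. Instead we move the $Y_i$ in a direction that, to first order, makes no approximate symmetry worse and improves the best inexact one at a definite rate (Lemma~\ref{le:descent}). The errors of successive stages then add up.

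Section~\ref{sec:pre} fixes the terminology. Section~\ref{sec:reduction} contains the first two parts and Section~\ref{sec:selection} the third. Section~\ref{sec:final} gives the strategy, the main theorem, the estimate of the distance to reducibility and the lower bound. Section~\ref{sec:con} concludes, and the appendix proves a version of Christensen's theorem that covers real data.

\section{Preliminaries and Symmetry Framework}\label{sec:pre}

\subsection{Notation and Conventions}\label{sec:notation}
Matrices and spaces are over $\F$. For $\F=\mathbb{R}$, the words unitary and Hermitian mean orthogonal and symmetric. We write $\langle X,Y\rangle=\tr(Y^*X)$. From now on $\|\cdot\|$ is the Frobenius norm, also for linear maps between finite-dimensional inner product spaces, and $\|\cdot\|_2$ is the spectral norm. Further, $[X,Y]=XY-YX$, $|T|=(T^*T)^{1/2}$, and $\cR(T)$ is the range of $T$. All projectors are orthogonal. Distances between problems are measured by $\|[B'\mid A']-[B\mid A]\|$.

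An \emph{algebra} is a subalgebra $\cS\subseteq\F^{d\times d}$ that contains $I$ and is closed under $Z\mapsto Z^*$. Its unitary elements form a compact group $\Un(\cS)$, and $dU$ denotes the Haar probability measure of this group. The group spans $\cS$: a Hermitian element is a combination of its spectral projectors $P=(I+(2P-I))/2$, and a skew-Hermitian element $Z$ is the derivative of $e^{tZ}$ at $0$. The projector of $\F^{d\times d}$ onto $\cS$ is denoted by $E_\cS$. It commutes with taking adjoints and with left and right multiplication by elements of $\cS$.

An \emph{operation} is an exact arithmetic operation, a comparison, an evaluation of an elementary function, or a spectral or singular value decomposition of a matrix whose order is polynomial in $m,n,d$. The Haar integrals in our constructions reduce to the map $X\mapsto\int UXU^*\,dU$. This is the projector onto the commutant of $\cS$, so it can be computed by linear algebra.

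\subsection{Core Problem and Symmetry Algebra in $\F$}

\begin{definition}[Symmetry Algebra]\label{def:sym}
A \emph{pair} $(H,B)$ consists of a positive semidefinite $H\in\F^{m\times m}$ and a matrix $B\in\F^{m\times d}$. Let $\Pi_j$ be the projectors onto the eigenspaces of $H$. The \emph{Gram operators}, the \emph{symmetry algebra} and the \emph{core space} of the pair are
\[
K_j=B^*\Pi_jB,\qquad \cS(H,B)=\{Z:\ [K_j,Z]=0\text{ for all }j\},\qquad \cC(H,B)=\bigoplus_j\cR(\Pi_jB).
\]
The pair of a problem $[B\mid A]$ is given by $H=(AA^*)^{1/2}$, and we write $\cS[B\mid A]=\cS(H,B)$.
\end{definition}

The core space is the smallest $H$-invariant subspace that contains $\cR(B)$. Its dimension $\sum_j\rank K_j$ is the number of rows of the core problem~\cite{HPS13}. The next lemma restates the invariant subspace description of~\cite[Secs.~3.1 and~5.3]{YCJ} for a problem that has not been reduced to its core.

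\begin{lemma}\label{le:sym}
\leavevmode
\begin{enumerate}
\item A unitary matrix $U$ lies in $\cS(H,B)$ if and only if there is a unitary $V$ with $VH=HV$ and $VB=BU$.
\item Let $R=[R_1,\ldots,R_g]$ be unitary. All projectors $R_tR_t^*$ lie in $\cS[B\mid A]$ if and only if there are unitary $P,Q$ such that
\begin{equation}\label{eq:split}
P^*[BR\mid AQ]=\big[\diag(B^{(1)},\ldots,B^{(g)})\ \big|\ \diag(A^{(1)},\ldots,A^{(g)})\big],
\end{equation}
where $B^{(t)}$ has as many columns as $R_t$ and as many rows as $A^{(t)}$, and empty blocks are allowed.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), the identity $U^*K_jU=K_j$ says that $\Pi_jBU$ and $\Pi_jB$ have the same Gram matrix. This holds if and only if $V_j\Pi_jB=\Pi_jBU$ for a unitary map $V_j$ of $\cR(\Pi_j)$.

For (2), if \eqref{eq:split} holds, then every $P^*\Pi_jP$ is block diagonal, and hence so is every $R^*K_jR$. Conversely, let $R_s^*K_jR_t=0$ for all $j$ and all $s\ne t$. Then the $H$-invariant spaces $\cC(H,BR_t)$ are mutually orthogonal. Add the orthogonal complement of their sum to the first one, and let $P_t$ be orthonormal bases of the resulting spaces. Since $P_s^*AA^*P_t=0$ for $s\neq t$, the spaces $\cR(A^*P_t)$ are mutually orthogonal. Add the null space of $A$ to the first of them and take orthonormal bases $Q_t$.
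\end{proof}

\begin{remark}\label{rem:meaning}
We call \eqref{eq:split} a \emph{splitting of the right-hand sides}. If $B$ has full column rank, the core problems of the blocks $[B^{(t)}\mid A^{(t)}]$ are the components of a reduced structure of the core problem. In that case the row separation subspaces are the complex conjugates of the ranges of the nonzero projectors in $\cS[B\mid A]$~\cite[Sec.~3.1]{YCJ}. By Lemma~\ref{le:sym}(1) and~\cite[Sec.~5.3]{YCJ}, two components are equivalent exactly when a unitary element of $\cS[B\mid A]$ maps $\cR(R_s)$ onto $\cR(R_t)$. The algebra therefore records the multiplicities as well. If $B$ is rank deficient, its null vectors appear as additional trivial components, which are zero columns.
\end{remark}

\subsection{Commutator Estimates}
Let $S,S'$ be Hermitian and let the real function $f$ have Lipschitz constant $\ell$ on the union of their spectra. Comparing entries in eigenvector bases gives
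\begin{equation}\label{eq:lip}
\|f(S)X-Xf(S')\|\le\ell\,\|SX-XS'\|\qquad\text{for all }X.
\end{equation}
The following consequences are standard; the last one is the inequality of Araki and Yamagami~\cite{AY}.

\begin{lemma}\label{le:lip}
Let $H_1,H_2$ be Hermitian, and write $\partial T=H_1T-TH_2$ for rectangular $T$.
\begin{enumerate}
\item $\|[H_2,|T|]\|\le\sqrt2\,\|\partial T\|$.
\item Let $0\le a<b$, and suppose that $T$ has no singular value in $(a,b)$. Let $J$ arise from $T$ by replacing the singular values $\ge b$ by $1$ and the others by $0$. Then $\|\partial J\|\le\|\partial T\|/(b-a)$.
\item $\|\,|T^*|-|T'^*|\,\|\le\sqrt2\,\|T-T'\|$ for every $T'$ of the same size.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $S_T=\left[\begin{smallmatrix}0&T\\T^*&0\end{smallmatrix}\right]$ and $X=\diag(H_1,H_2)$. Then $\|[X,S_T]\|=\sqrt2\|\partial T\|$ and $|S_T|=\diag(|T^*|,|T|)$. For (1), apply \eqref{eq:lip} with $f(t)=|t|$. For (2), take the odd function that equals $0$ on $[0,a]$ and $1$ on $[b,\infty)$, for which $f(S_T)=S_J$. For (3), apply \eqref{eq:lip} to $S_T,S_{T'}$ with $f(t)=|t|$ and $X=I$.
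\end{proof}

\section{Reduction to the Space of Right-Hand Sides}\label{sec:reduction}

In this section we attach to a problem a quadratic form on $\F^{d\times d}$. We then show that this form measures the distance to the problems with prescribed symmetries, up to a factor that depends only on $d$.

\subsection{Separation Energy}

\begin{definition}[Separation Energy]\label{def:energy}
The \emph{separation energy} of a pair $(H,B)$, or of a problem with this pair, is
\begin{equation}\label{eq:energy}
\cE(Z)=\min_{X\in\F^{m\times m}}\Big(\|[H,X]\|^2+\|XB-BZ\|^2+\|B^*X-ZB^*\|^2\Big),\qquad Z\in\F^{d\times d}.
\end{equation}
\end{definition}

\begin{remark}\label{rem:core}
Compressing $X$ to the core space increases none of the three terms. Hence $\cE$ does not change when the pair is restricted to its core space. The elimination of $X$ is a matrix analogue of the Kron reduction of an electrical network~\cite{DB}. For projectors $Z$ it is close to Voiculescu's condenser quasicentral modulus~\cite{Voi}.
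\end{remark}

\begin{lemma}\label{le:necessary}
Let $\cE$ be the separation energy of $[B\mid A]$, and let $[B'\mid A']$ be within distance $\eps$ of $[B\mid A]$. Then $\cE(U)\le8\eps^2$ for every unitary $U\in\cS[B'\mid A']$.
\end{lemma}
\begin{proof}
The expression minimized in \eqref{eq:energy} is $\|[M,\diag(Z,X)]\|^2$, where $M=\left[\begin{smallmatrix}0&B^*\\B&H\end{smallmatrix}\right]$. Let $M'$ be the corresponding matrix for $[B'\mid A']$. Lemma~\ref{le:lip}(3) gives $\|M-M'\|^2\le2\eps^2$. By Lemma~\ref{le:sym}(1), $M'$ commutes with $\diag(U,V)$ for some unitary $V$. Hence $\cE(U)\le\|[M-M',\diag(U,V)]\|^2\le4\|M-M'\|^2$.
\end{proof}

\begin{proposition}\label{prop:energy}
Let $(H,B)$ be a pair with $\cC(H,B)=\F^m$.
\begin{enumerate}
\item The minimum in \eqref{eq:energy} is attained at a unique matrix $\phi(Z)$. The map $\phi$ is linear, and $\|\phi(Z)\|_2\le\|Z\|_2$.
\item There are $p\le2d^2$ matrices $Y_i\in\F^{d\times d}$, each Hermitian or skew-Hermitian, such that $\cE(Z)=\sum_{i=1}^p\|[Y_i,Z]\|^2$ for all $Z$.
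\end{enumerate}
\end{proposition}
\begin{proof}
Put $G=H^2+BB^*$ and $\cD X=GX+XG-2HXH$. The operator $\cD$ is self-adjoint, and
\[
\langle\cD X,X\rangle=\|[H,X]\|^2+\|XB\|^2+\|B^*X\|^2.
\]
If this vanishes, then $X$ commutes with $H$ and annihilates $\cR(B)$, so it annihilates the core space. Thus $\cD$ is positive definite. The expression in \eqref{eq:energy} equals
\[
\langle\cD X,X\rangle-4\re\langle BZB^*,X\rangle+\|BZ\|^2+\|ZB^*\|^2 .
\]
Its minimizer is $\phi(Z)=2\cD^{-1}(BZB^*)$, and
\begin{equation}\label{eq:schur}
\cE(Z)=\|BZ\|^2+\|ZB^*\|^2-2\langle\Psi(Z),Z\rangle,\qquad \Psi(Z)=B^*\phi(Z)B.
\end{equation}
The operator $\Psi$ is self-adjoint. From $\cD I=2BB^*$ we get $\phi(I)=I$ and $\Psi(I)=B^*B$.

Say that a linear map $\Phi$ has \emph{Kraus form} if $\Phi(Z)=\sum_iV_iZV_i^*$ for finitely many matrices $V_i$ over $\F$. This holds if and only if the block matrix $[\Phi(e_ae_b^*)]_{a,b}$ is Hermitian positive semidefinite, and the $V_i$ are then obtained by reshaping its scaled eigenvectors (Choi~\cite{Choi}; the argument is the same over $\mathbb{R}$). These maps therefore form a closed convex cone, and they are closed under composition.

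For $t\ge0$, the maps $X\mapsto e^{-tG}Xe^{-tG}$ and $X\mapsto\sum_k\frac{(2t)^k}{k!}H^kXH^k$ have Kraus form. By the Lie product formula, so does $e^{-t\cD}$. Hence $\cD^{-1}=\int_0^\infty e^{-t\cD}dt$, $\phi$ and $\Psi$ have Kraus form. In particular $\phi(Z)=V\diag(Z,\ldots,Z)V^*$ with $VV^*=\phi(I)=I$, which proves (1).

Write $\Psi(Z)=\sum_iV_iZV_i^*$ with at most $d^2$ terms. Self-adjointness gives $\Psi(Z)=\sum_iV_i^*ZV_i$ as well. Averaging the two formulas yields $\Psi(Z)=\sum_iY_iZY_i^*$, where the $Y_i$ are the matrices $(V_i\pm V_i^*)/2$. Then $\sum_iY_i^*Y_i=\sum_iY_iY_i^*=B^*B$, and expanding $\sum_i\|Y_iZ-ZY_i\|^2$ gives \eqref{eq:schur}.
\end{proof}

By Remark~\ref{rem:core}, part (2) holds for every pair.

\subsection{Rounding to a Projector}
A splitting requires a projector on $\F^m$, whereas \eqref{eq:energy} allows any matrix $X$. Taking a spectral projector of $X$ can lose a power of $m$.

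\begin{example}\label{eg:path}
Let $A=H$ be the tridiagonal matrix of order $m\ge2$ with diagonal entries $2$ and off-diagonal entries $1$. Let $B=[e_1,e_m]$ and $Z=\diag(1,0)$. The diagonal matrix $X$ whose entries decrease from $1$ to $0$ in equal steps shows that $\cE(Z)\le2/(m-1)$. However, every spectral projector $P\ne0,I$ of $X$ has $\|[H,P]\|\ge\sqrt2$. Theorem~\ref{thm:realize} will nevertheless give a problem at distance $O(m^{-1/2})$ in which the two right-hand sides are decoupled.
\end{example}

In the spectral norm, the construction of almost invariant projectors is closely tied to Lin's theorem on almost commuting matrices; see~\cite{Dav,KS}. In the Frobenius norm we give a short direct argument. Its concavity step is in the spirit of pipage rounding~\cite{AS}.

\begin{lemma}[Rounding]\label{le:round}
Let $H$ and $\Theta$ be Hermitian operators on a finite-dimensional inner product space $\cK$, and let $B:\F^d\to\cK$ be linear. There is a projector $P$ with $\cR(P)\subseteq\cR(\cos\Theta)$ such that
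\[
\|(I-P)HP\|^2+\|(I-P)B\|^2\le\|[H,\Theta]\|^2+\|\Theta B\|^2 .
\]
Moreover, $P$ commutes with every unitary operator that commutes with $H$ and $\Theta$.
\end{lemma}
\begin{proof}
On $\cK\oplus\cK$, put $M=\diag(H,H)$ and $G=\left[\begin{smallmatrix}B\\0\end{smallmatrix}\right]$. For $h\in\mathbb{R}$ and Hermitian $X$, let $M_h=M-hI$ and
\[
c_h(X)=\tr(M_h^2X)-\tr(M_hXM_hX)+\tr\big(G^*(I-X)G\big).
\]
If $X$ is a projector, then $c_h(X)$ does not depend on $h$ and equals
\[
c(X)=\|(I-X)MX\|^2+\|(I-X)G\|^2.
\]

Let $P_0$ be the projector onto the range of the isometry $\left[\begin{smallmatrix}\cos\Theta\\\sin\Theta\end{smallmatrix}\right]$. The orthogonal complement is the range of the isometry $\left[\begin{smallmatrix}-\sin\Theta\\\cos\Theta\end{smallmatrix}\right]$. In an eigenvector basis of $\Theta$, with eigenvalues $\theta_a$, we obtain
\[
c(P_0)=\sum_{a,b}|H_{ab}|^2\sin^2(\theta_b-\theta_a)+\|(\sin\Theta)B\|^2\le\|[H,\Theta]\|^2+\|\Theta B\|^2.
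\]

We now remove the second copy of $\cK$, one eigenspace of $H$ at a time. Let $h_1,\ldots,h_k$ be the distinct eigenvalues of $H$, and let $F_j$ be the projector of $\cK\oplus\cK$ onto the eigenspace for $h_j$ in the second copy. Given the projector $P_{j-1}$, put $X=(I-F_j)P_{j-1}(I-F_j)$. Since $M_{h_j}F_j=0$ and $F_jG=0$, we have
\[
c_{h_j}(X)=c_{h_j}(P_{j-1})=c(P_{j-1}).
\]
Write $X=\sum_ax_aQ_a$, where the $x_a\in(0,1]$ are the distinct nonzero eigenvalues and the $Q_a$ are their spectral projectors. As a function of a single coefficient $x_a$, the value of $c_{h_j}$ is a polynomial of degree at most two, with quadratic coefficient $-\|Q_aM_{h_j}Q_a\|^2\le0$. It is therefore concave. So we can replace the coefficients, one after another, by $0$ or $1$ without increasing $c_{h_j}$. The result is a projector $P_j$ with
\[
c(P_j)\le c(P_{j-1}),\qquad \cR(P_j)\subseteq(I-F_j)\cR(P_{j-1}).
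\]

The product of all the $I-F_j$ is the projector onto the first copy of $\cK$. Hence $P_k=\diag(P,0)$ with $\cR(P)\subseteq\cR(\cos\Theta)$, and $c(P_k)\le c(P_0)$ gives the inequality. Finally, let a unitary $V$ commute with $H$ and $\Theta$. Then $\diag(V,V)$ commutes with $P_0$ and with all $F_j$, and by induction with all $P_j$.
\end{proof}

\subsection{Realization of a Prescribed Algebra}
For an algebra $\cS$ and a given pair or problem, define $\rho(\cS)\ge0$ by
\[
\rho(\cS)^2=\int_{\Un(\cS)}\cE(U)\,dU .
\]

\begin{proposition}\label{prop:realize}
Let $(H,B)$ be a pair and let $\cS$ be an algebra of dimension $\kappa$ over $\F$. Put $\rho=\rho(\cS)$. There is a pair $(\hat H,\hat B)$ with $\cS\subseteq\cS(\hat H,\hat B)$, $\cC(\hat H,\hat B)\subseteq\cC(H,B)$ and
\[
\|\hat H-H\|\le24\sqrt\kappa\,\rho,\qquad\|\hat B-B\|\le25\sqrt\kappa\,\rho .
\]
\end{proposition}
\begin{proof}
We work inside the core space and leave $H$ unchanged on its orthogonal complement. So we may assume that $\cC(H,B)=\F^m$ and use the map $\phi$ of Proposition~\ref{prop:energy}. All integrals are over $\Un(\cS)$.

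\emph{A larger pair with exact symmetry.} For an inner product space $\mathcal{X}$, let $\mathcal{L}(\mathcal{X})$ be the space of linear maps $F:\cS\to\mathcal{X}$, with $\|F\|^2=\int\|F(U)\|^2dU$. This is a norm because $\Un(\cS)$ spans $\cS$. We have
\begin{equation}\label{eq:eval}
\|F(I)\|\le\sqrt\kappa\,\|F\|.
\end{equation}
Indeed, let $f_1,\ldots,f_\kappa$ be an orthonormal basis of $\mathcal{L}(\F)$. The function $\sum_j|f_j(U)|^2$ does not depend on the basis. It is therefore invariant under translations of the group, and so equals its integral $\kappa$. Expanding $F=\sum_jf_jx_j$ with $x_j\in\mathcal{X}$ and applying the Cauchy--Schwarz inequality gives \eqref{eq:eval}.

Let $\cK=\mathcal{L}(\F^m)$. Define operators $\bH$ and $\lambda(S)$, $S\in\cS$, on $\cK$, and maps $\bB:\F^d\to\cK$ and $W:\F^m\to\cK$, by
\[
\begin{aligned}
(\bH F)(Z)&=HF(Z), &\qquad (\lambda(S)F)(Z)&=F(ZS),\\
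(\bB v)(Z)&=BZv, &\qquad (Wx)(Z)&=\phi(Z)x .
\end{aligned}
\]
The operator $\bH$ is positive semidefinite. For $U\in\Un(\cS)$, the operator $\lambda(U)$ is unitary, commutes with $\bH$, and satisfies $\lambda(U)\bB=\bB U$. Proposition~\ref{prop:energy}(1) gives $\|W\|_2\le1$. Furthermore,
\[
\|\bH W-WH\|^2=\int\|[H,\phi(U)]\|^2dU,\qquad\|WB-\bB\|^2=\int\|\phi(U)B-BU\|^2dU,
\]
and $W^*\bB-B=\int\big(B^*\phi(U)-UB^*\big)^*U\,dU$. Comparing with \eqref{eq:energy}, we find
\begin{equation}\label{eq:three}
\|\bH W-WH\|\le\rho,\qquad\|WB-\bB\|\le\rho,\qquad\|W^*\bB-B\|\le\rho .
\end{equation}

\emph{A symmetric subspace on which $W^*$ is bounded below.} Put $D=I-WW^*$, so that $0\preceq D\preceq I$. By \eqref{eq:three}, $\|[\bH,D]\|\le2\rho$ and $\|D\bB\|\le2\rho$. Define $\Gamma:\cK\to\mathcal{L}(\cK)$ by $(\Gamma F)(S)=D\lambda(S)F$, and let $N=|\Gamma|$. Then
\[
N^2=\int\lambda(U)^*D^2\lambda(U)\,dU,
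\]
so $N$ commutes with every $\lambda(U)$. We claim that
\begin{equation}\label{eq:N}
\|[\bH,N]\|\le2\sqrt2\,\rho,\qquad\|N\bB\|\le2\rho,\qquad\|DF\|\le\sqrt\kappa\,\|NF\|\quad(F\in\cK).
\end{equation}
Let $\bH$ act on $\mathcal{L}(\cK)$ pointwise. Then $\|\bH\Gamma-\Gamma\bH\|^2=\int\|[\bH,D]\lambda(U)\|^2dU\le4\rho^2$, and Lemma~\ref{le:lip}(1) gives the first bound. The second follows from $\|N\bB\|^2=\int\|D\bB U\|^2dU$. The third, an inequality of Pimsner--Popa type~\cite{PP}, is \eqref{eq:eval} applied to $\Gamma F$.

Let $\Theta=f(N)$ with $f(t)=\min(\pi\sqrt\kappa\,t,\pi/2)$, and apply Lemma~\ref{le:round} to $\bH$, $\Theta$ and $\bB$. We obtain a projector $P$ that commutes with all $\lambda(U)$. By \eqref{eq:lip} and \eqref{eq:N},
\[
\|(I-P)\bH P\|^2+\|(I-P)\bB\|^2\le12\pi^2\kappa\rho^2\le\omega^2,\qquad\text{where }\omega=11\sqrt\kappa\,\rho .
\]
The space $\cK_0=\cR(P)$ lies in $\cR(\cos\Theta)$, which is spanned by the eigenvectors of $N$ with eigenvalues below $1/(2\sqrt\kappa)$. By \eqref{eq:N}, $\|DF\|\le\|F\|/2$ for all $F\in\cK_0$.

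\emph{Transfer to $\F^m$.} Let $H_0$ be the compression of $\bH$ to $\cK_0$, let $B_0=P\bB$, and let $T:\cK_0\to\F^m$ be the restriction of $W^*$. Since $I-T^*T$ is the compression of $D$ to $\cK_0$, we have $\frac12I\preceq T^*T\preceq I$. Thus $J=T|T|^{-1}$ is an isometry. On $\cK_0$,
\[
HT-TH_0=(HW^*-W^*\bH)P+W^*(I-P)\bH P .
\]
Lemma~\ref{le:lip}(2), with $a=0$ and $b=1/\sqrt2$, therefore gives $\|HJ-JH_0\|\le\sqrt2(\rho+\omega)$. Next, $\|TB_0-B\|\le\rho+\omega$ by \eqref{eq:three}, and
\[
\|(J-T)B_0\|=\|(I-|T|)B_0\|\le\|(I-T^*T)B_0\|=\|PDP\bB\|\le2\rho+\omega .
\]
Define
\[
\hat H=JH_0J^*+(I-JJ^*)H(I-JJ^*),\qquad\hat B=JB_0 .
\]
Then $\hat H$ is positive semidefinite, $\|\hat B-B\|\le3\rho+2\omega$, and
\[
\|\hat H-H\|^2=\|J^*HJ-H_0\|^2+2\|(I-JJ^*)HJ\|^2\le2\|HJ-JH_0\|^2\le4(\rho+\omega)^2 .
\]
These imply the stated bounds. For $U\in\Un(\cS)$, the unitary matrix $V=J\lambda(U)J^*+I-JJ^*$ commutes with $\hat H$ and satisfies $V\hat B=\hat BU$. Hence $\cS\subseteq\cS(\hat H,\hat B)$ by Lemma~\ref{le:sym}(1).
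\end{proof}

It remains to pass from $\hat H$ to a system matrix with $n$ columns.

\begin{theorem}[Distance to a Prescribed Decomposition]\label{thm:realize}
Let $[B\mid A]$ be a problem as in \eqref{eq:problem}, and let $\cS$ be an algebra of dimension $\kappa\le d^2$. Every problem whose symmetry algebra contains $\cS$ is at distance at least $\rho(\cS)/\sqrt8$ from $[B\mid A]$. Conversely, there is such a problem $[\tilde B\mid\tilde A]$ at distance at most
\[
55\sqrt{d\kappa}\,\rho(\cS),
\]
and its core problem has no more rows than that of $[B\mid A]$.
\end{theorem}
\begin{proof}
The lower bound follows from Lemma~\ref{le:necessary}. For the upper bound, apply Proposition~\ref{prop:realize} with $H=(AA^*)^{1/2}$, and put $\tilde B=\hat B$.

We first reduce the rank of $\hat H$ to at most $n$. If $m\le n$, put $\tilde H=\hat H$. Otherwise, let $\hat h_1\ge\cdots\ge\hat h_m$ be the eigenvalues of $\hat H$ and $\hat\Pi_j$ its spectral projectors. Decompose $\F^m$ orthogonally into the nonzero spaces $\cR(\hat\Pi_j\hat B)$ and further lines spanned by eigenvectors. Each piece lies in an eigenspace and has dimension at most $d$. List the pieces by nonincreasing eigenvalue. Let $\tilde H$ equal $\hat H$ on the longest initial segment of total dimension at most $n$, and zero on the other pieces. The first discarded piece has eigenvalue $\hat h_{n+1}$. Since $\rank H\le n$, the Eckart--Young theorem gives
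\[
\|\tilde H-\hat H\|^2\le(d-1)\hat h_{n+1}^2+\sum_{i>n}\hat h_i^2\le d\,\|\hat H-H\|^2 .
\]
In both cases, $\|\tilde H-H\|\le48\sqrt{d\kappa}\,\rho(\cS)$. Passing from $\hat H$ to $\tilde H$ replaces some of the nonzero Gram operators by their sum and keeps the others. Hence the symmetry algebra does not shrink and the dimension of the core space does not grow.

Choose $A_0\in\F^{m\times n}$ with $A_0A_0^*=\tilde H^2$, and a unitary $Q$ for which $A^*A_0Q$ is positive semidefinite. Put $\tilde A=A_0Q$. The matrices $A^*A_0$ and $H\tilde H$ have the same nonzero singular values, and $\tr(A^*\tilde A)$ is their sum. Hence $\tr(A^*\tilde A)\ge\tr(H\tilde H)$. As $\|A\|=\|H\|$ and $\|\tilde A\|=\|\tilde H\|$, this gives $\|\tilde A-A\|\le\|\tilde H-H\|$. The bound follows from $48^2+25^2\le55^2$.
\end{proof}

\section{Selection of the Algebra}\label{sec:selection}

From here on only $d\times d$ matrices are involved. We look for an algebra whose elements almost commute with the matrices $Y_i$, and which almost contains every unitary matrix that almost commutes with them.

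Fix signs $s_1,\ldots,s_p\in\{\pm1\}$. Let $\cY$ be the real space of tuples $Y=(Y_1,\ldots,Y_p)$ with $Y_i\in\F^{d\times d}$ and $Y_i^*=s_iY_i$. Inner products of tuples are summed over $i$, and products with a matrix are taken for each $i$. For any tuple $Y$, define the linear map
\[
L_YZ=\big([Y_1,Z],\ldots,[Y_p,Z]\big),\qquad Z\in\F^{d\times d}.
\]
It satisfies $\|L_YZ\|\le2\|Y\|\,\|Z\|_2$.

\begin{definition}[Gap]
Let $Y\in\cY$ commute with an algebra $\cS$. The \emph{gap} of $Y$ relative to $\cS$ is
\[
\gamma(Y,\cS)=\min\{\|L_YZ\|:\ Z\perp\cS,\ \|Z\|=1\},
\]
and $\gamma(Y,\cS)=\infty$ if $\cS=\F^{d\times d}$.
\end{definition}

\begin{remark}\label{rem:eigenspace}
The operator $L_Y^*L_Y=\sum_is_i[Y_i,[Y_i,\cdot\,]]$ vanishes on $\cS$. It commutes with taking adjoints and with left and right multiplication by $\cS$. If $\gamma=\gamma(Y,\cS)$ is finite, then $\gamma^2$ is its smallest eigenvalue on $\cS^\perp$. The corresponding eigenspace $\mathcal{Z}\subseteq\cS^\perp$ is invariant under adjoints and under these multiplications.
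\end{remark}

\subsection{Descent Step}
We move $Y$ along the negative gradient of the sum of the singular values of $L_Y$, taken among the tuples that commute with $\cS$. Otto, Zolman, Kutz and Brunton~\cite{OZKB} proposed such nuclear norms as penalties that promote symmetry. What we need is a quantitative statement about one step.

\begin{lemma}[Descent]\label{le:descent}
Let $Y\in\cY$ commute with $\cS$, let $\gamma=\gamma(Y,\cS)\in(0,\infty)$, and let $0<\alpha\le1/(8d^6)$. There is a tuple $Y^+\in\cY$ that commutes with $\cS$ and satisfies
\begin{enumerate}
\item $\|Y^+-Y\|\le\sqrt2\,d^{3/2}\alpha\gamma$;
\item $\|L_{Y^+}Z\|^2\le(1+8d^3\alpha^2)\|L_YZ\|^2$ for all $Z$;
\item $\gamma(Y^+,\cS)\le\big(1-\alpha/(2d^3)\big)\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L=L_Y=\Omega\Sigma$ be the polar decomposition, where $\Sigma=|L|$ and the partial isometry $\Omega$ has the same null space as $L$. Define $\xi\in\cY$ by
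\[
\re\langle\xi,Y'\rangle=\re\tr(\Omega^*L_{Y'})\qquad\text{for all }Y'\in\cY,
\]
and put $Y^+=Y-\alpha\gamma\xi$. Conjugation by an element of $\Un(\cS)$ commutes with $L$, and hence with $\Omega$. It therefore preserves the functional on the right and fixes $\xi$. So $\xi$ and $Y^+$ commute with $\cS$.

We have $\|\Omega\|\le d$. A normal matrix $Y_i'$ with eigenvalues $y_a$ contributes $\sum_{a,b}|y_a-y_b|^2\le2d\|Y_i'\|^2$ to $\|L_{Y'}\|^2$. Hence $\|\xi\|^2\le2d^3$, which is (1).

Put $q(Z)=\re\langle L_\xi Z,LZ\rangle$. Since $\|L_\xi Z\|\le2\|\xi\|\,\|Z-E_\cS Z\|\le2\|\xi\|\,\|LZ\|/\gamma$, we have
\begin{equation}\label{eq:step}
\|L_{Y^+}Z\|^2\le(1+8d^3\alpha^2)\|LZ\|^2-2\alpha\gamma\,q(Z).
\end{equation}

For (2) we show that $q\ge0$. A Hermitian and a skew-Hermitian matrix are orthogonal for $\re\langle\cdot,\cdot\rangle$. So $q(Z)$ is the sum of its values at the Hermitian and skew-Hermitian parts of $Z$, and we may assume $Z^*=\pm Z$. Let $\bz=[Z,\cdot\,]$ act on matrices and on tuples. Then $\bz^*=\pm\bz$ and $\bz^*\bz Y\in\cY$. The Jacobi identity says that $L_{\bz Y'}=\bz L_{Y'}-L_{Y'}\bz$ for every tuple $Y'$. Applying it twice gives
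\[
\begin{aligned}
q(Z)=\re\langle\xi,\bz^*\bz Y\rangle&=\re\tr\big(\Omega^*(\bz^*\bz L-2\bz L\bz^*+L\bz^*\bz)\big)\\
&=\|\bz\Omega\Sigma^{1/2}\|^2-2\re\langle\bz\Omega\Sigma^{1/2},\Omega\bz\Sigma^{1/2}\rangle+\|\bz\Sigma^{1/2}\|^2 .
\end{aligned}
\]
Since $\|\bz\Sigma^{1/2}\|\ge\|\Omega\bz\Sigma^{1/2}\|$, it follows that
\begin{equation}\label{eq:square}
q(Z)\ge\|(\bz\Omega-\Omega\bz)\Sigma^{1/2}\|^2\ge0 .
\end{equation}

For (3), choose $Z\in\mathcal{Z}$ with $Z^*=\pm Z$ and $\|Z\|=1$. Then $\Sigma Z=\gamma Z$ and $\bz Z=0$. Applying the operator in \eqref{eq:square} to the unit vector $Z$ gives
\begin{equation}\label{eq:fourth}
q(Z)\ge\|\bz LZ\|^2/\gamma .
\end{equation}
To estimate the right-hand side, we may work over $\mathbb{C}$, multiply $Z$ by $\mathrm{i}$ if necessary, and change the orthonormal basis. So let $Z=\diag(z_1,\ldots,z_d)$ with $z_1\le\cdots\le z_d$. Here $\sum_az_a^2=1$, and $\sum_az_a=0$ because $Z\perp I$. Put $w_{ab}=\sum_i|(Y_i)_{ab}|^2$. Define $X=\diag(x_1,\ldots,x_d)$ by $x_1=0$ and $x_{a+1}-x_a=(z_{a+1}-z_a)^3$. For $a<b$ we have
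\[
(z_b-z_a)^3/(b-a)^2\le x_b-x_a\le(z_b-z_a)^3,
\]
the left inequality by convexity of $t^3$ on $[0,\infty)$. Using $L^*LZ=\gamma^2Z$, we get
\[
\begin{aligned}
\|\bz LZ\|^2=\sum_{a,b}w_{ab}(z_b-z_a)^4&\ge\sum_{a,b}w_{ab}(z_b-z_a)(x_b-x_a)=\langle LZ,LX\rangle=\gamma^2\sum_az_ax_a\\
&=\frac{\gamma^2}{d}\sum_{a<b}(z_b-z_a)(x_b-x_a)\ge\frac{\gamma^2}{d}\sum_{a<b}\frac{(z_b-z_a)^4}{(b-a)^2}.
\end{aligned}
\]
Now $\sum_{a<b}(z_b-z_a)^2=d$ and $\sum_{a<b}(b-a)^2\le d^4$. By the Cauchy--Schwarz inequality, the last sum is at least $d^{-2}$. So \eqref{eq:fourth} gives $q(Z)\ge\gamma/d^3$. By \eqref{eq:step} and $8d^3\alpha^2\le\alpha/d^3$, we conclude that $\|L_{Y^+}Z\|^2\le(1-\alpha/d^3)\gamma^2$, which implies (3).
\end{proof}

\subsection{Change of Pattern}
Once the gap is very small, the corresponding approximate symmetry can be made exact at negligible cost. We keep track of the algebra by splitting and merging blocks, as Kitaev does in~\cite{Kit}. Over $\mathbb{R}$ we also allow blocks of complex and quaternion type.

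\begin{definition}[Pattern]
A \emph{pattern} is a unitary identification $\F^d=\bigoplus_c\F^{\mu_c}\otimes\cV_c$ with nonzero summands, together with $t_c\in\{0,1,2\}$ mutually anticommuting skew-Hermitian unitary operators on each $\cV_c$, called \emph{units}. For $\F=\mathbb{C}$ we require $t_c=0$. Let $\mathbb{D}_c$ be the $\F$-algebra generated by $I$ and the units on $\cV_c$. The \emph{algebra} and the \emph{index} of the pattern are
\[
\cS=\bigoplus_c\F^{\mu_c\times\mu_c}\otimes\mathbb{D}_c,\qquad \nu=\sum_c(6\mu_c-3+t_c).
\]
\end{definition}

The index is an integer between $3$ and $6d$. A tuple commutes with $\cS$ if and only if it has the form $\bigoplus_cI\otimes Y^c$, where $Y^c$ commutes with the units on $\cV_c$.

\begin{lemma}\label{le:pattern}
Let $Y\in\cY$ commute with the algebra $\cS$ of a pattern, and let $\gamma=\gamma(Y,\cS)\in[0,\infty)$. There are a pattern of larger index and a tuple $Y'\in\cY$ commuting with its algebra such that $\|Y'-Y\|\le2d^2\gamma$.
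\end{lemma}
\begin{proof}
Multiply a nonzero element of $\mathcal{Z}$ on both sides by suitable matrix units of $\cS$. By Remark~\ref{rem:eigenspace}, we obtain an element of $\mathcal{Z}$ with a single nonzero block $Z$, which maps the first copy of some $\cV_b$ to the first copy of some $\cV_a$.

If $a=b$, such blocks form a space that is invariant under the commuting involutions $Z\mapsto Z^*$ and $Z\mapsto JZJ^*$, where $J$ is a unit. In this case we choose $Z$ so that $Z^*=\pm Z$ and $Z$ commutes or anticommutes with each unit. For $\F=\mathbb{C}$ we can take $Z^*=Z$.

Normalize $\|Z\|_2=1$. Then $\|Y^aZ-ZY^b\|=\gamma\|Z\|\le\sqrt d\,\gamma$. The singular values of $Z$ leave free an open subinterval of $[0,1]$ of length at least $1/d$. Apply Lemma~\ref{le:lip}(2) to each entry of the tuple, multiplying the skew-Hermitian entries by $\mathrm{i}$. This gives a nonzero partial isometry $W:\cV_b\to\cV_a$ with
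\[
\|Y^aW-WY^b\|\le\beta,\qquad\text{where }\beta=d^{3/2}\gamma .
\]
If $a=b$, then $W$ has the same symmetry and commutation properties as $Z$, because $W=Zf(Z^*Z)$ for a real function $f$. Moreover $W\notin\mathbb{D}_a$ in this case, since $\langle Z,W\rangle>0$ and $Z\perp\mathbb{D}_a$. We use one of three moves.

\emph{Split.} Suppose that a projector $P\neq0,I$ on some $\cV_c$ satisfies $\|[Y^c,P]\|\le2\beta$. Replace $Y^c$ by $PY^cP+(I-P)Y^c(I-P)$. Replace $\cV_c$ by $\cR(P)$ and $\cR(I-P)$, each with multiplicity $\mu_c$ and without units. The index grows by $6\mu_c-3-t_c\ge1$.

\emph{Merge.} Suppose that $a\ne b$ and $W$ is unitary. Replace $Y^a$ by $WY^bW^*$, and identify $\cV_a$ with $\cV_b$ through $W$, keeping only the units of $\cV_b$. The index grows by $3-t_a\ge1$.

\emph{Add a unit.} Suppose that $\F=\mathbb{R}$, $a=b$, $t_a\le1$, and $W$ is unitary, skew-Hermitian and anticommutes with the existing unit, if any. Replace $Y^a$ by $(Y^a+WY^aW^*)/2$, and adjoin $W$ as a unit. The index grows by $1$.

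One of these moves always applies. If $W$ is not unitary, we split with $P=W^*W$ or $P=WW^*$. If $W$ is unitary and $a\ne b$, we merge. Now let $W$ be unitary and $a=b$. Let $J$ range over the identity, the units, and the product of the two units if $t_a=2$. If some $JW$ is Hermitian, then $JW\neq\pm I$ because $W\notin\mathbb{D}_a$, and we split with $P=(I+JW)/2$. Otherwise $W$ is skew-Hermitian, so $\F=\mathbb{R}$, and $W$ anticommutes with every $J\ne I$. This excludes $t_a=2$, since an operator that anticommutes with two units commutes with their product. So we add a unit.

Each move changes one $Y^c$ by at most $2\beta$, and this block occurs at most $d$ times. Hence $\|Y'-Y\|\le2\sqrt d\,\beta=2d^2\gamma$.
\end{proof}

\subsection{Selection Theorem}

\begin{theorem}\label{thm:select}
Let $Y\in\cY$ and $0<\eps\le\delta$. There is an algebra $\cS$ such that
\begin{enumerate}
\item $\|L_YU\|\le36\,d^{11/2}\delta$ for every $U\in\Un(\cS)$;
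\item $\|U-E_\cS U\|\le2(\|L_YU\|+\eps)/\delta$ for every unitary $U\in\F^{d\times d}$.
\end{enumerate}
It is obtained by a number of applications of Lemmas~\ref{le:descent} and~\ref{le:pattern} that is polynomial in $d$ and $\log(\delta/\eps)$.
\end{theorem}
\begin{proof}
Set
\begin{equation}\label{eq:param}
\theta=\frac{\eps}{24d^3},\qquad\ell=\ln\frac\delta\theta>1,\qquad\alpha=\frac1{200\,d^7\ell}.
\end{equation}
Start with $Y$ and the pattern whose algebra is $\F I$. While the current gap $\gamma$ is less than $\delta$, apply Lemma~\ref{le:pattern} if $\gamma\le\theta$ and Lemma~\ref{le:descent} otherwise.

Every change of pattern raises the index, so there are at most $6d$ changes. A run of consecutive descent steps starts with $\gamma<\delta$, and each step multiplies $\gamma$ by at most $1-\alpha/(2d^3)$. The run therefore ends with a change of pattern after at most $1+2d^3\ell/\alpha\le3d^3\ell/\alpha$ steps. Hence the procedure stops after at most $18d^4\ell/\alpha$ descent steps in total. Let $\tilde Y$ and $\cS$ be the final tuple and algebra, so that $\gamma(\tilde Y,\cS)\ge\delta$.

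By Lemma~\ref{le:descent}(1) and the geometric decay of $\gamma$, one run moves the tuple by at most $\sqrt2\,d^{3/2}\alpha\delta\cdot2d^3/\alpha=2\sqrt2\,d^{9/2}\delta$. All changes of pattern together move it by at most $6d\cdot2d^2\theta=\eps/2$. Thus
\[
\|\tilde Y-Y\|\le12\sqrt2\,d^{11/2}\delta+\eps/2\le18\,d^{11/2}\delta .
\]
Since $\tilde Y$ commutes with $\cS$, this proves (1).

For (2), fix a unitary $U$ and follow the norm of its commutator with the current tuple. The changes of pattern add at most $\eps$ to this norm in total. By Lemma~\ref{le:descent}(2), the descent steps multiply its square by factors whose product is at most $\exp(8d^3\alpha^2\cdot18d^4\ell/\alpha)=e^{0.72}<4$. Hence
\[
\delta\,\|U-E_\cS U\|\le\|L_{\tilde Y}U\|\le2(\|L_YU\|+\eps).\qedhere
\]
\end{proof}

\section{Finest Decomposition from Inexact Data}\label{sec:final}

\subsection{Final Strategy}
Algorithm~\ref{alg:strategy} combines the constructions of Sections~\ref{sec:reduction} and~\ref{sec:selection}. For real data, all the matrices that it computes are real.

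\begin{algorithm}[ht]
\caption{Strategy for inexact data}\label{alg:strategy}
\begin{algorithmic}[1]
\Require $[B\mid A]$ over $\F$, error level $\eps>0$, accuracy $0<\eta\le1/5$
\Ensure A problem $[\tilde B\mid\tilde A]$ as in Theorem~\ref{thm:main}
\State Restrict the pair to its core space and compute $\phi$ and $Y$ \Comment{Proposition~\ref{prop:energy}}
\State Set $\delta\gets100\eps/\eta$, choose $\theta,\alpha$ by \eqref{eq:param}, and set $\cS\gets\F I$
\While{$\gamma(Y,\cS)<\delta$}
  \If{$\gamma(Y,\cS)\le\theta$}
    \State Change the pattern, updating $Y$ and $\cS$ \Comment{Lemma~\ref{le:pattern}}
  \Else
    \State $Y\gets Y^+$ \Comment{Lemma~\ref{le:descent}}
  \EndIf
\EndWhile
\State \textbf{output} a nearby problem whose symmetry algebra contains $\cS$ \Comment{Theorem~\ref{thm:realize}}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Finest Decomposition]\label{thm:main}
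Let $\F\in\{\mathbb{R},\mathbb{C}\}$, $A\in\F^{m\times n}$, $B\in\F^{m\times d}$, $\eps>0$ and $0<\eta\le1/5$. Algorithm~\ref{alg:strategy} returns a problem $[\tilde B\mid\tilde A]$ of the same size over $\F$ with the following properties.
\begin{enumerate}
\item $\big\|[\tilde B\mid\tilde A]-[B\mid A]\big\|\le Cd^{7}\eps/\eta$, where $C=2\cdot10^5$.
\item For every problem $[B'\mid A']$ over $\F$ within distance $\eps$ of $[B\mid A]$, there is a unitary $R\in\F^{d\times d}$ such that
\[
\|R-I\|\le\eta,\qquad\cS[B'R\mid A']=R^*\,\cS[B'\mid A']\,R\subseteq\cS[\tilde B\mid\tilde A].
\]
\item The core problem of $[\tilde B\mid\tilde A]$ has no more rows than that of $[B\mid A]$.
\end{enumerate}
The number of operations, in the sense of Section~\ref{sec:notation}, is polynomial in $m$, $n$, $d$ and $\log(1/\eta)$.
\end{theorem}
\begin{proof}
Let $Y$ be the tuple computed in the first line, so that $\cE(Z)=\|L_YZ\|^2$. Let $\cS$ be the algebra of Theorem~\ref{thm:select} for $\delta=100\eps/\eta$. By part (1) of that theorem, $\rho(\cS)\le3600\,d^{11/2}\eps/\eta$. Theorem~\ref{thm:realize} gives a problem with $\cS\subseteq\cS[\tilde B\mid\tilde A]$ that satisfies (3). Its distance from $[B\mid A]$ is at most $55\,d^{3/2}\rho(\cS)\le198000\,d^7\eps/\eta$, which proves (1).

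For (2), let $\cT=\cS[B'\mid A']$ and $U\in\Un(\cT)$. By Lemma~\ref{le:necessary}, $\|L_YU\|\le3\eps$. Theorem~\ref{thm:select}(2) then gives
\[
\|U-E_\cS U\|\le8\eps/\delta=0.08\,\eta\le1/50 .
\]
Lemma~\ref{le:near} in the appendix provides a unitary $R$ with $\|R-I\|\le0.96\,\eta$ and $R^*\cT R\subseteq\cS$. The equality in (2) holds because $[B'R\mid A']$ has the Gram operators $R^*K_j'R$, where the $K_j'$ are those of $[B'\mid A']$.

It remains to count operations. The map $\phi$ is found from a linear system of order at most $m^2$, and $Y$ from a spectral decomposition of order $d^2$. The loop is covered by Theorem~\ref{thm:select}, with $\delta/\eps=100/\eta$. The construction in Theorem~\ref{thm:realize} takes place in spaces of dimension polynomial in $m,n,d$. Within it, Lemma~\ref{le:round} has at most $m$ stages. Each stage needs one spectral decomposition and at most $2md^2$ comparisons of two values of $c_h$.
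\end{proof}

\begin{remark}\textbf{Output:}
The problem $[\tilde B\mid\tilde A]$ does not depend on $[B'\mid A']$. Suppose that the unknown exact problem lies within distance $\eps$ and has a splitting \eqref{eq:split} with right transformation $[R_1',\ldots,R_g']$. By Lemma~\ref{le:sym}(2), the output has an exact splitting with right transformation $R^*[R_1',\ldots,R_g']$, which is within $\eta$ of the true one. If $B$ has rank $d$ and its smallest singular value exceeds the bound in (1), then $B'$ and $\tilde B$ have full column rank. By Remark~\ref{rem:meaning}, the row separation problem of $[\tilde B\mid\tilde A]$ is then denser, in the sense of~\cite[Sec.~3.2]{YCJ}, than that of $[B'R\mid A']$, and equivalent components remain equivalent. The output may split further than the exact problem does.
\end{remark}

\subsection{Distance to Reducibility}
For $d\ge2$, let $\Delta$ be the distance from $[B\mid A]$ to the set of problems that have a splitting \eqref{eq:split} into two nonempty groups of right-hand sides. These are the problems whose core problem is reducible or whose right-hand side matrix has rank less than $d$. Put
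\[
\sigma^2=\min\{\cE(Z):\ Z=Z^*,\ \tr Z=0,\ \|Z\|=1\},\qquad\sigma\ge0 .
\]
This is the smallest eigenvalue of a real symmetric matrix of order less than $d^2$.

\begin{corollary}\label{cor:distance}
For every problem \eqref{eq:problem} with $d\ge2$, we have $\sigma/2\le\Delta\le156\,d^2\sigma$.
\end{corollary}
\begin{proof}
Suppose that the symmetry algebra of a problem at distance $\eps$ contains a projector $P$ of rank $r$, where $0<r<d$. The traceless part of $U=2P-I$ has squared norm $4r(d-r)/d\ge2$. Since $\cE$ is unchanged by adding multiples of $I$, Lemma~\ref{le:necessary} gives $2\sigma^2\le\cE(U)\le8\eps^2$.

Conversely, let $Z$ attain the minimum. Its extreme eigenvalues differ by at least $\|Z\|_2\ge d^{-1/2}$, so two consecutive eigenvalues differ by at least $d^{-3/2}$. Let $U=f(Z)$, where $f=1$ above this gap and $f=-1$ below it. By Proposition~\ref{prop:energy}(2) and \eqref{eq:lip}, $\cE(U)\le4d^3\sigma^2$. Every unitary element of the algebra $\cS=\operatorname{span}\{I,U\}$ has the form $aI+bU$ with $|b|\le1$. Hence $\rho(\cS)\le2d^{3/2}\sigma$, and Theorem~\ref{thm:realize} applies with $\kappa=2$.
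\end{proof}

\subsection{Lower Bound}
The ball of radius $\eps$ need not contain a problem with property (2) of Theorem~\ref{thm:main}. The factor $1/\eta$ and a power of $d$ are both necessary.

\begin{proposition}\label{prop:lower}
Let $d\ge2$, $\eps>0$ and $0<\eta\le1/5$. Over either field there is a problem $[B\mid A]$ with $d$ right-hand sides such that every $[\tilde B\mid\tilde A]$ with property (2) of Theorem~\ref{thm:main} is at distance at least $d^{3/2}\eps/(17\eta)$ from it.
\end{proposition}
\begin{proof}
Let $g=\eps/(3\sqrt2\,\eta)$ and $\Lambda=\diag(g,2g,\ldots,dg)$. For $1\le j<d$, let $O_j$ be the rotation in the plane of $e_j,e_{j+1}$ by the acute angle $\tau$ with $\sin\tau=3\eta$. Let $O_0=I$, and put
\[
A=\begin{bmatrix}I_d\\0\end{bmatrix},\qquad B_j=\frac1{\sqrt2}\begin{bmatrix}O_j\Lambda O_j^*\\O_j\Lambda O_j^*\end{bmatrix},\qquad B=B_0 .
\]
Then $\|B_j-B\|=\sqrt2\,g\sin\tau=\eps$ for $j\ge1$. The algebra $\cS[B_j\mid A]$ contains the projectors onto the columns of $O_j$.

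Let $R_j$ be the unitary matrix that property (2) provides for $[B_j\mid A]$. Then $\cS[\tilde B\mid\tilde A]$ contains the projectors onto the orthonormal vectors $u_a=R_0^*e_a$ and onto the vectors $v_j=R_j^*O_je_j$, $j\geq1$. Moreover,
\[
|\langle v_j,u_j\rangle|\ge\cos\tau-2\eta>0,\qquad|\langle v_j,u_{j+1}\rangle|\ge\sin\tau-2\eta>0 .
\]
The product of the projectors onto $u_j$, $v_j$ and $u_{j+1}$ is therefore a nonzero multiple of $u_ju_{j+1}^*$. It follows that $\cS[\tilde B\mid\tilde A]=\F^{d\times d}$. Hence $\tilde B^*\tilde B$, the sum of the Gram operators, is a scalar matrix, and all singular values of $\tilde B$ are equal. By Mirsky's perturbation inequality for singular values,
\[
\|\tilde B-B\|^2\ge\min_{b\in\mathbb{R}}\sum_{a=1}^d(ag-b)^2=\frac{g^2d(d^2-1)}{12}\ge\frac{d^3\eps^2}{288\,\eta^2}.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:con}
Inexact data determine a finest decomposition in a backward sense. One nearby problem inherits the splittings of all problems that are compatible with the data, up to a small rotation of the right-hand sides. Its distance from the data is linear in the error level and polynomial in the number of right-hand sides, and the bound does not involve the size or the singular values of the system matrix. The result holds for orthogonal transformations of real data as well as for unitary transformations of complex data.

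The best exponent of $d$ lies between $3/2$ and $7$, and we have not determined it. The strategy uses polynomially many operations, but its constants are large, and a practical version with a rounding error analysis remains to be developed. We also leave open whether Theorem~\ref{thm:main} has an analogue for errors measured in the spectral norm, since the proof of Lemma~\ref{le:round} is specific to the Frobenius norm.

\section{Appendix}
The following lemma is a finite-dimensional form of Christensen's near inclusion theorem~\cite{Chr}, and the averaging argument is adapted from his work. We include the proof because we need the Frobenius norm and the real field.

\begin{lemma}[Near Inclusion]\label{le:near}
Let $\cS,\cT\subseteq\F^{d\times d}$ be algebras such that $\|U-E_\cS U\|\le\beta\le1/50$ for all $U\in\Un(\cT)$. Then there is a unitary $R\in\F^{d\times d}$ with $\|R-I\|\le12\beta$ and $R^*\cT R\subseteq\cS$.
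\end{lemma}
\begin{proof}
Write $E=E_\cS$, and let $l_X$ denote left multiplication by $X$ on $\F^{d\times d}$. For $U\in\Un(\cT)$ we have $[l_U,E]=[l_{U-EU},E]$, which has spectral norm at most $2\beta$. Hence
\[
\bar E=\int_{\Un(\cT)}l_UE\,l_U^*\,dU
\]
satisfies $\|\bar E-E\|_2\le2\beta<1/2$. Let $F$ be the spectral projector of $\bar E$ for the eigenvalues above $1/2$. Its rank is $\dim\cS$. Like $\bar E$, it commutes with left multiplication by $\cT$ and with right multiplication by $\cS$.

Put $X=F(I)$. Then
\[
\|I-X\|\le2\|I-\bar E(I)\|\le2\int_{\Un(\cT)}\|U^*-E(U^*)\|\,dU\le2\beta .
\]
So $X$ is invertible. The range of $F$ contains $X\cS$, and the two spaces have the same dimension, so they are equal. Therefore $X^{-1}\cT X\subseteq\cS$.

The Hermitian matrix $G=E(X^*X)\in\cS$ satisfies $\|G-I\|\le5\beta\le1/10$, so $\|G^{-1/2}-I\|\le3\beta$. Put $X_1=XG^{-1/2}$. Then $\|X_1-I\|\le6\beta$ and $E(X_1^*X_1)=I$. For $T\in\cT$, the matrix $\psi(T)=X_1^{-1}TX_1$ lies in $\cS$, and
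\[
E(X_1^*TX_1)=E\big(X_1^*X_1\psi(T)\big)=\psi(T).
\]
It follows that $\psi(T^*)=\psi(T)^*$. Taking adjoints in $T^*X_1=X_1\psi(T^*)$ gives $X_1^*T=\psi(T)X_1^*$. Hence $X_1^*X_1$ commutes with $\psi(T)$, and the unitary matrix $R=X_1|X_1|^{-1}$ satisfies $R^*TR=\psi(T)\in\cS$. Since $R$ is a unitary matrix nearest to $X_1$, we have $\|R-I\|\le2\|X_1-I\|\le12\beta$.
\end{proof}

\end{document}
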